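# Exact Conditions for Likelihood-Based Labeling to Be a Threshold Labeling in Ordinal Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A cumulative link model for ordinal regression predicts, at each value of a real score, the label with the smallest expected task loss. Yamasaki (2023) gave sufficient conditions under which this likelihood-based labeling is a threshold labeling for all ordered bias parameters. In this paper, we give a necessary and sufficient condition, valid for every task loss and every link with a positive continuous density. We then show that, for any single loss that grows sublinearly with the prediction error, a continuous link has this property for all numbers of classes if and only if it has a log-concave density. For a fixed number $K$ of classes, the property extends beyond log-concavity, and we determine its exact range for Student's $t$ links. Under the zero-one loss, it holds for the Cauchy link exactly when $K\le4$. With $\nu$ degrees of freedom, it holds exactly up to a critical $K$ that is asymptotic to $\sqrt{2\pi\nu}\,2^{\nu/2}/e$. Under a loss that tolerates errors up to $c\ge1$, the critical value is $4c+3$ for every $\nu$.

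## 1 Introduction

***Ordinal regression (OR)*** asks for the prediction of a label on an ordered scale. Many OR methods compute a real score, called a ***one-dimensional transformation (1DT)***, and convert it into a label. A ***threshold labeling*** does so by cutting the real line into consecutive intervals. A statistical method such as the cumulative link model (McCullagh, 1980) can instead use the ***likelihood-based (LB) labeling***, which minimizes the expected task loss under the fitted model.

Yamasaki (2023, Theorem 3) proved that the LB labeling is itself a threshold labeling in two situations. In the first, the loss satisfies a submodularity condition. In the second, the loss is of zero-one type and the link has a symmetric density of a restricted shape. This theorem justifies searching for a good labeling among threshold labelings only. It also underlies the Bayes optimality result for the cumulative logit model in Yamasaki & Tanaka (2024, Theorem 2).

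These conditions, however, are only sufficient. The theory of monotone decision problems supplies weaker sufficient conditions, but it does not decide the question for a given link and a given loss (see Section 5). For example, neither source covers the Cauchy link with the zero-one loss.

In this paper, we therefore seek exact conditions. Theorem 1 characterizes the pairs of a link and a loss for which the LB labeling is a threshold labeling. Theorem 2 shows that each single sublinear loss forces log-concavity when the number of classes is unrestricted. Theorem 3 finds the exact number of classes that Student's $t$ links can handle. Theorem 4 identifies the losses that work for all links, and those that work for all log-concave links. The proofs are in Appendices A–D.

## 2 Preliminaries

### 2.1 Formulation of Cumulative Link Model and Labeling Functions

Let $K\ge3$ and $[K]:=\{1,\dots,K\}$. A ***link*** is a non-decreasing function $\sigma:\mathbb R\to[0,1]$ with $\sigma(-\infty)=0$ and $\sigma(+\infty)=1$. The ***bias parameters*** $\boldsymbol b$ are real numbers $b_1\le\dots\le b_{K-1}$, and we put $b_0:=-\infty$ and $b_K:=+\infty$. At the 1DT value $u$, the model assigns the probability vector $\boldsymbol P(u)$ with entries

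$$P_y(u):=\sigma(b_y-u)-\sigma(b_{y-1}-u),\qquad y\in[K].$$

A ***task loss*** $\ell(k,y)\ge0$ is the cost of predicting $k$ when the truth is $y$. We call it ***proper*** if $\ell(y,y)<\ell(k,y)$ whenever $k\ne y$. For an integer $c\ge0$, let $\ell_{\mathrm{zo},c}(k,y):=\mathbb 1(|k-y|>c)$. The zero-one loss is $\ell_{\mathrm{zo}}:=\ell_{\mathrm{zo},0}$.

Let $\Delta$ be the set of probability vectors on $[K]$, and let $\Delta^\circ$ be the set of those with positive entries. For $\boldsymbol p\in\Delta$, write

$$Q_m:=p_1+\dots+p_m\quad(Q_0:=0),\qquad r_k(\boldsymbol p):=\sum_{y=1}^K p_y\,\ell(k,y).$$

A label is ***optimal*** at $\boldsymbol p$ if it minimizes $r_k(\boldsymbol p)$. The LB labeling and the threshold labeling are

$$h_{\mathrm{lb}}(u):=\min\Big(\operatorname*{arg\,min}_{k\in[K]}r_k(\boldsymbol P(u))\Big),\qquad h_{\mathrm{thr}}(u;\boldsymbol t):=1+\sum_{k=1}^{K-1}\mathbb 1(u\ge t_k).$$

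### 2.2 Formulation of Goal of This Study

We say that $(\sigma,\ell)$ has the ***threshold property*** if $h_{\mathrm{lb}}$ is non-decreasing for every $\boldsymbol b$. In that case, $h_{\mathrm{lb}}$ equals $h_{\mathrm{thr}}(\cdot;\boldsymbol t)$ for some $\boldsymbol t\in[-\infty,\infty]^{K-1}$, except possibly at the thresholds themselves. The same exception is implicit in the earlier result, since $h_{\mathrm{lb}}$ takes the lower label at a tie. Our goal is to decide when this property holds.

A link is ***regular*** if it is continuously differentiable with $\sigma'>0$. Its ***profile***, or density-quantile function (Parzen, 1979), is

$$g(t):=\sigma'(\sigma^{-1}(t))\quad(0<t<1),\qquad g(0):=g(1):=0.$$

We use two facts about profiles.

- A regular link has a log-concave density if and only if $g$ is concave (Bobkov, 1996, Proposition A.1).
- Every continuous $g$ with $0<g(t)\le C\min\{t,1-t\}$ on $(0,1)$ is the profile of a regular link. That link is defined by $\sigma^{-1}(t)=\int_{1/2}^t ds/g(s)$.

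## 3 Review of Existing Sufficient Conditions

For labels $j<k$ and $m\in[K-1]$, define

$$\ell_{j,k}(m):=\ell(j,m)-\ell(j,m+1)-\ell(k,m)+\ell(k,m+1).$$

Yamasaki (2023, Theorem 3) obtains the threshold property under either of the following conditions.

- **(Y1)** The link is arbitrary, each $\ell(k,\cdot)$ is V-shaped about $k$, and $\ell_{j,k}(m)\le0$ for all $j<k$ and all $m$.
- **(Y2)** The loss is $\ell_{\mathrm{zo},c}$ with $c<\lfloor K/2\rfloor$. The derivative $\sigma'$ exists, is even, and is non-increasing on $(0,\infty)$. The ratio $\{\sigma'(v_1)-\sigma'(v_2)\}/\{\sigma(v_1)-\sigma(v_2)\}$ is non-increasing in each of $v_1<v_2$.

For a regular link, this ratio is a chord slope of $g$. Hence (Y2) asks for a symmetric log-concave density.

## 4 Exact Conditions for Threshold Property

### 4.1 Condition on Pair of Link and Task Loss

Some losses have labels that are never needed. Fix an inclusion-minimal set $A\subseteq[K]$ that contains an optimal label for every $\boldsymbol p\in\Delta$. Let $h_A$ be the LB labeling with the minimization restricted to $A$. It differs from $h_{\mathrm{lb}}$ only in the resolution of ties. For a proper loss, $A=[K]$ and $h_A=h_{\mathrm{lb}}$.

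For $j<k$ in $A$, define the ***tie set***

$$T_{j,k}:=\{\boldsymbol p\in\Delta^\circ\mid j\text{ and }k\text{ are exactly the optimal labels in }A\}.$$

It is described by linear conditions that involve only the loss.

**Theorem 1.** *Let $\sigma$ be regular and let $\ell$ be any task loss. Then $h_A$ is non-decreasing for every $\boldsymbol b$ if and only if*

$$\sum_{m=1}^{K-1}\ell_{j,k}(m)\,g(Q_m)\le0\quad\text{for all }j<k\text{ in }A\text{ and all }\boldsymbol p\in T_{j,k}.\tag{1}$$

Condition (Y1) makes every summand in (1) non-positive. Theorem 1 shows that only the weighted sum matters, and only where two optimal labels tie. The next example uses this freedom.

**Example 1.** *Take the logistic link, whose profile is $g(t)=t(1-t)$, and let $\delta=(K+1)^{-2}$. Every loss with $\ell_{\mathrm{zo}}\le\ell\le\ell_{\mathrm{zo}}+\delta$ entrywise has the threshold property.*

*To see this, put $s_y=Q_{y-1}+Q_y-1\in[-1,1]$. On $T_{j,k}$ we have $|p_j-p_k|\le\delta$ and $p_j,p_k\ge1/K-\delta\ge1/(K+1)$. Also, $s_k-s_j\ge p_j+p_k$. The negative of the sum in (1) is therefore*

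$$\sum_y\{\ell(j,y)-\ell(k,y)\}p_ys_y\ \ge\ p_k(s_k-s_j)-2\delta\ \ge\ 0.$$

*In particular, one may add $\delta$ to $\ell_{\mathrm{zo}}(2,3)$ alone. Label 2 is then better than label 1 at $y=2$ and worse at $y=3$, so this loss has no single-crossing property.* □

### 4.2 Condition on Link for Sublinear Task Losses

We next fix a loss that depends on the size of the error and let $K$ vary. Part (i) below assumes neither differentiability nor full support.

**Theorem 2.** *Let $\ell(k,y)=\psi(|k-y|)$, where $\psi:\{0,1,\dots\}\to[0,\infty)$ is non-decreasing and not identically zero, with $\psi(0)=0$.*

*(i) Suppose that $\liminf_{n\to\infty}\psi(n)/n=0$ and that $\sigma$ is continuous. Then $(\sigma,\ell)$ has the threshold property for every $K$ if and only if $\sigma$ has a log-concave density. If $\sigma$ has no such density, then for every sufficiently large $K$ there are $\boldsymbol b$ and $u<u'$ such that every optimal label at $\boldsymbol P(u)$ exceeds every optimal label at $\boldsymbol P(u')$.*

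*(ii) Suppose that $0<\beta\le\psi(n+1)-\psi(n)\le\alpha<\infty$ for all $n$. Then some regular link without a log-concave density has the threshold property for every $K$.*

Part (i) covers every $\ell_{\mathrm{zo},c}$, the truncated absolute and squared losses, and $|k-y|^a$ with $0<a<1$. For concave $\psi$, the two parts together show that log-concavity is necessary exactly when $\psi(n)=o(n)$.

The failure in (i) affects the task risk. Suppose that the model is correct and the 1DT takes just the two values $u$ and $u'$. Then every threshold labeling of that 1DT is strictly worse than the LB labeling.

### 4.3 Condition on Number of Classes

Ordinal scales often have few classes. In that case, links that are not log-concave can still have the threshold property.

**Theorem 3.** *Let $\sigma$ be regular.*

*(i) The pair $(\sigma,\ell_{\mathrm{zo}})$ has the threshold property if and only if*

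$$g(s+a)-g(s)\ \ge\ g(t+a)-g(t)\tag{2}$$

*for all $a>0$, $s\ge0$ and $s+a\le t\le1-a$ that satisfy*

$$\Big\lceil\frac sa\Big\rceil+\Big\lceil\frac{t-s-a}{a}\Big\rceil+\Big\lceil\frac{1-t-a}{a}\Big\rceil\le K-2.\tag{3}$$

*(ii) If $\sigma'$ is even and non-increasing on $(0,\infty)$, then $(\sigma,\ell_{\mathrm{zo},c})$ has the threshold property whenever $K\le4c+3$.*

*Now let $\sigma$ be the distribution function of Student's $t$ law with $\nu>0$ degrees of freedom.*

*(iii) For $c\ge1$, the pair $(\sigma,\ell_{\mathrm{zo},c})$ has the threshold property if and only if $K\le4c+3$.*

*(iv) The equation $2g(a)=g(2a)$ has a unique root $a_\nu\in(0,1/2)$. The pair $(\sigma,\ell_{\mathrm{zo}})$ has the threshold property if and only if $K\le K_\nu:=\lfloor1/a_\nu\rfloor$. Moreover,*

$$K_1=4,\qquad K_2=5,\qquad K_\nu\sim\frac{\sqrt{2\pi\nu}}{e}\,2^{\nu/2}\quad(\nu\to\infty).$$

Thus the ratio condition in (Y2) can be deleted when $K\le4c+3$, and this bound is best possible. For $c\ge1$, its optimality follows from (iii). For $c=0$, the profile $t^3(1-t)^3$ violates (2) at $K=4$, $s=0$, $t=a=1/4$.

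**Example 2.** *Take the Cauchy link ($\nu=1$), $K=5$ and $\boldsymbol b=(-1,\,0.01,\,0.6,\,1.7)$. Then*

$$\boldsymbol P(0)\approx(.250,.253,.169,.159,.169),\qquad \boldsymbol P(0.25)\approx(.215,.210,.182,.201,.192).$$

*The most probable label falls from 2 to 1 as the 1DT increases. By Theorem 3 (iv), no bias parameters produce such a fall with four classes.* □

### 4.4 Condition on Task Loss

Finally, we ask which losses work for a whole class of links.

**Theorem 4.** *Let $\ell$ be proper.*

*(i) The threshold property holds for every regular link if and only if $\ell_{j,k}(m)\le0$ for all $j<k$ and all $m$.*

*(ii) It holds for every regular link with a log-concave density if and only if, for each $y$, the loss $\ell(k,y)$ is non-increasing in $k\le y$ and non-decreasing in $k\ge y$.*

Hence the sign condition in (Y1) cannot be weakened for proper losses if the link is to remain arbitrary. The V shape that matters for log-concave links is the one in the predicted label.

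## 5 Relationship to Other Previous Studies

The closest work outside OR concerns monotone decision problems. Submodularity gives monotone decisions under stochastic dominance (Topkis, 1978). V-shaped losses give them under a monotone likelihood ratio (Karlin & Rubin, 1956), and Quah & Strulovici (2009) extend this to payoffs ordered by interval dominance. It is classical that a location family has a monotone likelihood ratio exactly when its density is log-concave (see Saumard & Wellner, 2014). The "if" directions of Theorem 2 (i) and Theorem 4 are therefore instances of known results. We prove them for completeness and claim only the converses.

The necessity results in that literature quantify over a family of decision problems. Milgrom & Shannon (1994) vary the constraint set, and Athey (2002) varies the payoff over a class when deriving conditions on the distribution. In Theorem 2 (i), the function $\psi$ is fixed and all labels are always available. In Theorems 1 and 3, the link and $K$ are fixed as well. The positive results for Student's $t$ links in Theorem 3 hold without a monotone likelihood ratio, and Example 1 holds without interval dominance.

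Two ideas in the proof of Theorem 1 come from elsewhere. The division of the simplex into cells of optimal actions is standard in partial monitoring (Bartók et al., 2014). Testing the direction of motion only on a boundary is in the spirit of the invariance condition of Nagumo (1942).

## 6 Conclusion and Future Prospect

We characterized when the LB labeling of a cumulative link model is a threshold labeling. For each sublinear loss, log-concavity is the exact requirement when the number of classes is unrestricted. For a fixed number of classes the requirement is weaker, and we determined it for Student's $t$ links.

Theorem 1 assumes a regular link, and we have no exact condition for links with jumps. Another open problem is to bound the excess risk of the best threshold labeling when the threshold property fails.

## A Proof of Condition on Pair of Link and Task Loss

For labels $j<k$, put $d(y):=\ell(j,y)-\ell(k,y)$ and

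$$D_{j,k}(\boldsymbol p):=\sum_{y=1}^Kd(y)\{g(Q_{y-1})-g(Q_y)\}=-\sum_{m=1}^{K-1}\ell_{j,k}(m)g(Q_m).\tag{4}$$

Condition (1) says that $D_{j,k}\ge0$ on $T_{j,k}$. Differentiation gives

$$\frac{d}{du}\{r_j(\boldsymbol P(u))-r_k(\boldsymbol P(u))\}=D_{j,k}(\boldsymbol P(u)).\tag{5}$$

Let $\Omega:=\{\boldsymbol x\in\mathbb R^{K-1}\mid x_1<\dots<x_{K-1}\}$. Let $\Pi(\boldsymbol x)$ be the probability vector with cumulative sums $\sigma(x_1),\dots,\sigma(x_{K-1})$. For a regular link, $\Pi$ is a $C^1$ diffeomorphism from $\Omega$ onto $\Delta^\circ$, and $\boldsymbol P(u)=\Pi(\boldsymbol b-u\boldsymbol 1)$.

*Proof of Theorem 1.* All labels in this proof belong to $A$. By minimality of $A$, each label is the only optimal one at some point of $\Delta$. By continuity, that point can be taken in $\Delta^\circ$.

**Necessity.** Suppose that $D_{j,k}(\boldsymbol p)<0$ for some $\boldsymbol p\in T_{j,k}$, and take $\boldsymbol b=\Pi^{-1}(\boldsymbol p)$. Near $u=0$, only $j$ and $k$ can be optimal. By (5), $h_A=k$ just before $0$ and $h_A=j$ just after $0$.

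**Sufficiency for almost every $\boldsymbol b$.** The rows $\ell(k,\cdot)$, $k\in A$, are distinct. No three are collinear, because the middle one would never be the only optimal label.

Suppose that two or three labels tie at $\boldsymbol p\in\Delta^\circ$. The corresponding one or two row differences are linearly independent. They remain so after adjoining the all-ones vector, because they are orthogonal to $\boldsymbol p$ and that vector is not. Consequently, each non-empty $M_{j,k}:=\Pi^{-1}(T_{j,k})$ is a $C^1$ manifold of dimension $K-2$. The points of $\Omega$ with at least three optimal labels lie in finitely many $C^1$ manifolds of dimension $K-3$.

Project these manifolds to $\mathbb R^{K-1}/\mathbb R\boldsymbol 1\cong\mathbb R^{K-2}$. The images of those of dimension $K-3$ are null sets. On $M_{j,k}$, the projection is critical exactly where $\boldsymbol 1$ is tangent, which by (5) is where $D_{j,k}\circ\Pi=0$. The critical values of a $C^1$ map between manifolds of equal dimension form a null set (Sard, 1942).

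Hence, for almost every $\boldsymbol b\in\Omega$, each $u$ is of one of two kinds. Either there is a single optimal label at $\boldsymbol P(u)$, or $\boldsymbol P(u)\in T_{j,k}$ for some $j<k$ with $D_{j,k}(\boldsymbol P(u))\ne0$. In the first case, $h_A$ is locally constant. In the second case, (1) and (5) show that $h_A$ steps up from $j$ to $k$. Thus $h_A$ is non-decreasing near every point, and so on $\mathbb R$.

**Sufficiency for every $\boldsymbol b$.** Suppose that $h_A(u)=k>j=h_A(u')$ for some ordered $\boldsymbol b$ and some $u<u'$. Choose $\boldsymbol q\in\Delta^\circ$ at which only $j$ is optimal, and put

$$\boldsymbol b^\epsilon:=\Pi^{-1}\big((1-\epsilon)\boldsymbol P(u')+\epsilon\boldsymbol q\big)+u'\boldsymbol 1\in\Omega.$$

The first $K-1$ cumulative sums of $\boldsymbol P(u')$ lie in $(0,1)$, so $\boldsymbol b^\epsilon\to\boldsymbol b$ as $\epsilon\downarrow0$. Under $\boldsymbol b^\epsilon$, only $j$ is optimal at $u'$. For small $\epsilon$, every label below $k$ is still strictly worse than $k$ at $u$. Both conditions persist on a neighborhood of $\boldsymbol b^\epsilon$, which contradicts the preceding step. □

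We also record an extension of (1) to limits of ties.

**Lemma 1.** *Suppose that (1) holds and $T_{j,k}\neq\emptyset$. If $j$ and $k$ are optimal at $\boldsymbol p\in\Delta$ and $p_1,p_K>0$, then $D_{j,k}(\boldsymbol p)\ge0$.*

*Proof.* For $\boldsymbol q\in T_{j,k}$, the vector $(1-\epsilon)\boldsymbol p+\epsilon\boldsymbol q$ belongs to $T_{j,k}$. Let $\epsilon\downarrow0$ and use the continuity of $g$ on $(0,1)$. □

## B Proof of Condition on Link for Sublinear Task Losses

Let $\mu_u$ be the law with distribution function $\sigma(\cdot-u)$, so that $P_y(u)=\mu_u((b_{y-1},b_y])$. We first turn a failure of log-concavity into a reversal between two adjacent intervals.

**Lemma 2.** *If a continuous link has no log-concave density, there are $t>0$ and intervals $I=(x_0,x_1]$ and $J=(x_1,x_2]$ such that $\mu_0(I)<\mu_0(J)$ and $\mu_t(I)>\mu_t(J)$.*

*Proof.* Suppose that no such $t,I,J$ exist. Fix $t>0$ and put $\lambda=\mu_0+\mu_t$. The rule

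$$\Phi\big(\lambda((-\infty,x])\big):=\mu_t((-\infty,x])$$

defines a 1-Lipschitz function on an interval. If adjacent intervals $I,J$ have equal $\lambda$-mass, then $\mu_t(I)>\mu_t(J)$ would imply $\mu_0(I)<\mu_0(J)$. Hence $\mu_t(I)\le\mu_t(J)$. This makes $\Phi$ midpoint convex, and therefore convex.

Now take $I=(x,x+h]$ and $J=I+t$, with $h>0$. The chord slopes of $\Phi$ are ordered, so $\mu_t(I)\lambda(J)\le\mu_t(J)\lambda(I)$. This is also true if either $\lambda$-mass is zero. It follows that $\mu_t(I)\mu_0(J)\le\mu_t(J)\mu_0(I)$. With $f_h(x):=\{\sigma(x+h)-\sigma(x)\}/h$, the inequality reads

$$f_h(x-t)f_h(x+t)\le f_h(x)^2.$$

Since $x$ and $t$ are arbitrary, the continuous density $f_h$ is log-concave. Its law converges weakly to $\mu_0$ as $h\downarrow0$. A weak limit of laws with log-concave densities is a point mass or has a log-concave density (Ibragimov, 1956; see Saumard & Wellner, 2014). Both alternatives contradict the assumptions. □

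*Proof of Theorem 2.* **Proof of (i), sufficiency.** Let $f$ be the log-concave density. For $u<u'$, put $\boldsymbol p=\boldsymbol P(u)$ and $\boldsymbol p'=\boldsymbol P(u')$. Log-concavity gives $f(v-u')f(w-u)\le f(v-u)f(w-u')$ for $v<w$. Integration yields

$$p'_xp_y\le p_xp'_y\quad\text{for }x<y.\tag{6}$$

Suppose that $h_{\mathrm{lb}}(u)=k>j=h_{\mathrm{lb}}(u')$. The function $d$ is non-positive up to $(j+k)/2$ and non-negative from there on. Let $S_\pm$ and $S'_\pm$ be the expectations of its positive and negative parts under $\boldsymbol p$ and $\boldsymbol p'$. Then $S_+>S_-$ and $S'_+\le S'_-$. By (6),

$$S'_-S_+\le S_-S'_+\le S_-S'_-,$$

so $S'_-=S'_+=0$.

Choose $y$ with $d(y)p_y>0$. Then $y>j$, $\psi(y-j)>0$ and $p'_y=0$. By (6), $p'_x=0$ for all $x\le y$. The least element $m$ of the support of $\boldsymbol p'$ therefore exceeds $y$. On that support, label $m$ is nowhere worse than $j$, and at $m$ it is strictly better. This contradicts the optimality of $j$ at $\boldsymbol p'$.

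**Proof of (i), necessity.** Take $t,I,J$ from Lemma 2. We will spread the mass outside $I\cup J$ over remote classes, so that the comparison of $I$ with $J$ decides the prediction.

Let $c:=\max\{n\mid\psi(n)=0\}$ and $\phi(n):=\psi(n+c)$. Then $\phi(0)=0<\phi(1)$ and $\liminf_n\phi(n)/n=0$. Call a positive integer $L$ a *record* if

$$\phi(n)\ge n\,\phi(L)/L\quad\text{for all }0\le n\le L.\tag{7}$$

There are arbitrarily large records with arbitrarily small $\phi(L)/L$.

Choose $\eta>0$ with $3\eta<\min\{\mu_0(J)-\mu_0(I),\ \mu_t(I)-\mu_t(J)\}$. By continuity, $\mathbb R$ can be partitioned into consecutive intervals

$$I_N,\dots,I_1,\ I,\ J,\ J_1,\dots,J_N$$

such that every $I_i$ and $J_i$ has mass at most $\eta$ under both $\mu_0$ and $\mu_t$. Choose records $2\le L_1<\dots<L_N$ with

$$L_{i+1}\ge2L_i+2c,\qquad \frac{\phi(L_{i+1})}{L_{i+1}}\le\frac{\phi(L_i)}{2L_i}.\tag{8}$$

Index the classes by the integers from $1-L_N-c$ to $L_N+c$. Assign $I$ to class $-c$ and $J$ to class $1+c$. Assign $I_i$ to class $1-L_i-c$ and $J_i$ to class $L_i+c$. Make all other classes empty by repeating bias parameters. Let $R_u(z)$ be the expected loss of an integer prediction $z$ at the 1DT value $u$.

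Fix $z\ge1$ and consider $R_t(z)-R_t(0)$. The interval $I$ contributes $\mu_t(I)\phi(z)$. The interval $J$ contributes at least $-\mu_t(J)\phi(1)\ge-\mu_t(J)\phi(z)$. Each $I_i$ contributes a non-negative amount. The interval $J_i$ contributes $\mu_t(J_i)\delta_i$, where

$$\delta_i:=\psi(|L_i+c-z|)-\phi(L_i).$$

We bound $\delta_i$ in three cases.

- If $L_i\ge z$, then (7) gives $\delta_i=\phi(L_i-z)-\phi(L_i)\ge-z\phi(L_i)/L_i$. For the first such $i$, (7) also gives $z\phi(L_i)/L_i\le\phi(z)$. By (8), the lower bounds for all such $i$ sum to at least $-2\phi(z)$.
- If $i$ is the last index with $L_i<z$, then $\delta_i\ge-\phi(L_i)\ge-\phi(z)$.
- For every other $i$, we have $z>L_{i+1}\ge2L_i+2c$. Hence $z-L_i-c\ge L_i+c$ and $\delta_i\ge0$.

Adding the contributions, we obtain

$$R_t(z)-R_t(0)\ge\{\mu_t(I)-\mu_t(J)-3\eta\}\phi(z)>0\quad\text{for all }z\ge1.$$

The class positions are symmetric under $y\mapsto1-y$. The same argument therefore gives $R_0(z)>R_0(1)$ for all $z\le0$. All optimal labels are thus at least $1$ at $u=0$ and at most $0$ at $u=t$.

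For any larger $K$, append sufficiently large bias parameters. This changes the two probability vectors arbitrarily little, so the finitely many relevant strict inequalities persist.

**Proof of (ii).** Put $q:=\beta/(\alpha+\beta)\le1/2$. Choose a smooth $w$, compactly supported in $(0,q/2)$, with $|w'|\le q$ everywhere and $w''>2$ somewhere. Let $g(t)=t(1-t)+w(t)$. On $(0,q/2)$ we have $g'>1-2q\ge0$. Hence $g$ is the profile of a regular link, and it is not concave. For every $\tau\in[q,1-q]$,

$$g'(t)\ge g'(\tau)\ \text{ for }t\le\tau,\qquad g'(t)\le g'(\tau)\ \text{ for }t\ge\tau.\tag{9}$$

The loss is proper. For $\boldsymbol p\in T_{j,k}$, we have $0\le r_{j+1}(\boldsymbol p)-r_j(\boldsymbol p)\le\alpha Q_j-\beta(1-Q_j)$, so $Q_j\ge q$. Symmetrically, $Q_{k-1}\le1-q$. Thus $Q_m\in[q,1-q]$ for $m=\lfloor(j+k)/2\rfloor$. Since $\sum_yd(y)p_y=0$,

$$D_{j,k}(\boldsymbol p)=\sum_yd(y)\int_{Q_{y-1}}^{Q_y}\{g'(Q_m)-g'(t)\}\,dt.$$

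By (9), both factors of a summand are non-positive for $y\le m$ and non-negative for $y>m$. Theorem 1 completes the proof. □

## C Proof of Condition on Number of Classes

For fixed $a$, write $G(x):=g(x+a)-g(x)$. If $\sigma'$ is even and non-increasing on $(0,\infty)$, then

$$G(1-a-x)=-G(x),\qquad G(x)\ge0\ \text{ for }x\le(1-a)/2.\tag{10}$$

*Proof of Theorem 3.* **Proof of (i).** The set $T_{j,k}$ consists of the positive vectors in which $p_j=p_k$ exceeds every other entry, and it is non-empty. Put $a=p_j$, $s=Q_{j-1}$ and $t=Q_{k-1}$. Then $D_{j,k}=G(s)-G(t)$. The other $K-2$ classes have mass less than $a$, so (3) holds. Theorem 1 gives sufficiency.

Conversely, let $(s,t,a)$ satisfy the stated constraints. If $a=1/2$, then (2) is trivial. Otherwise, (3) allows us to cut the complement of $[s,s+a]\cup[t,t+a]$ in $[0,1]$ into exactly $K-2$ intervals of positive length at most $a$. This produces $\boldsymbol p\in\Delta^\circ$ at which the two distinguished classes are optimal. Lemma 1 gives (2).

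**Proof of (ii).** Let $W_k:=[k-c,k+c]\cap[K]$. A label is optimal when its window $W_k$ has maximal mass. For a regular link, the support of $\boldsymbol P(u)$ does not depend on $u$. If $K\le2c+1$, some window contains all classes, and so $h_{\mathrm{lb}}$ is constant.

Assume that $K\ge2c+2$. We may take $A=\{c+1,\dots,K-c\}$. Indeed, every other window is contained in $W_{c+1}$ or $W_{K-c}$, and only $W_k$ contains both $k-c$ and $k+c$. The labeling $h_{\mathrm{lb}}$ never outputs a label above $K-c$. For $i\le c$, the difference $r_i(\boldsymbol P(u))-r_{c+1}(\boldsymbol P(u))$ is either always zero or always positive. Hence $h_{\mathrm{lb}}$ arises from $h_A$ by replacing the value $c+1$ with one fixed label at most $c+1$. The two labelings are non-decreasing together.

Let $\boldsymbol p\in T_{j,k}$. The blocks $W_j\setminus W_k$ and $W_k\setminus W_j$ have the same mass $a$. On the cumulative scale they occupy intervals $[s,s+a]$ and $[t,t+a]$ with $s+a\le t$. By (4), $D_{j,k}=G(s)-G(t)$.

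Suppose that $K\le4c+3$. Since $k\ge c+2$, at most $2c+1$ classes lie above $W_k$, so they fit in one window. Their mass $1-t-a$ is therefore at most the mass of $W_j$, which is at most $t$. Thus $t\ge(1-a)/2$. Symmetrically, $s\le(1-a)/2$. By (10), $G(s)\ge0\ge G(t)$, and Theorem 1 applies.

**Proof of (iii).** For Student's link, $\gamma:=g'$ satisfies

$$\gamma(\sigma(x))=-\frac{(\nu+1)x}{\nu+x^2}.\tag{11}$$

Hence $g\in C^1[0,1]$ and $\gamma(0)=0$. Also, $\gamma>0$ on $(0,1/2)$ and $\gamma\le0$ on $[1/2,1]$.

By (ii), it remains to treat $K\ge4c+4$. We use the same set $A$. The set $T_{c+1,c+2}$ is non-empty: give equal masses to the first $2c+2$ classes and smaller equal masses to the rest. For small $\epsilon>0$, put

$$p_1=p_{2c+2}=\epsilon,\qquad p_2=p_{2c+3}=p_K=m:=(1-2\epsilon)/3,$$

and let all other entries be zero. These five classes are distinct because $c\ge1$. No window contains two of the classes $2,2c+3,K$, or both of the classes $1,2c+2$. Hence labels $c+1$ and $c+2$, whose windows have mass $m+\epsilon$, are optimal.

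If the threshold property held, Lemma 1 would give $g(\epsilon)\ge g(m+2\epsilon)-g(m+\epsilon)$. Dividing by $\epsilon$ and letting $\epsilon\downarrow0$ would give $0\ge\gamma(1/3)$, which is false.

**Proof of (iv), the critical number.** Put $\tau:=\sigma(-\sqrt\nu)$. By (11), $\gamma$ increases strictly on $[0,\tau]$ and decreases strictly on $[\tau,1/2]$. For points of $[0,1]$ with $x<y$, $x'<y'$, $x<x'<1/2$ and $y<y'$, we claim that

$$\gamma(x)\ge\gamma(y)\quad\Longrightarrow\quad\gamma(x')>\gamma(y').\tag{12}$$

The conclusion is immediate if $y'\ge1/2$ or $x'\ge\tau$. Otherwise, the premise forces $y>\tau$, and then $\gamma(x')>\gamma(x)\ge\gamma(y)>\gamma(y')$.

Let $E(a):=2g(a)-g(2a)$. Its derivative $2\{\gamma(a)-\gamma(2a)\}$ is negative for small $a>0$. By (12), once the derivative is non-negative, it is positive on the rest of $(0,1/2)$. Since $E(0)=0<E(1/2)$, there is a unique root $a_\nu\in(0,1/2)$. For $a\in(0,1/2]$, we have $E(a)\ge0$ exactly when $a\ge a_\nu$.

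If $1/K<a_\nu$, then $s=0$ and $t=a=1/K$ satisfy (3) and violate (2).

Suppose that $1/K\ge a_\nu$, and take $(s,t,a)$ as in (i). Condition (3) implies $a\ge1/K$, so $G(0)-G(a)=E(a)\ge0$. If $s\le(1-a)/2\le t$, then (10) gives (2). Otherwise, the reflection $(s,t)\mapsto(1-a-t,\,1-a-s)$ lets us assume that $t\le(1-a)/2$.

On $[0,(1-a)/2]$, (12) shows that $G'$ is negative after any point at which it is non-positive. Since $G(0)\ge G(a)$, such a point lies in $(0,a)$. As $t\ge a$, we get $G(t)\le G(a)\le G(0)$. The same sign pattern of $G'$ gives $G(s)\ge\min\{G(0),G(t)\}=G(t)$. This is (2).

For $\nu=1$, the profile is $\sin^2(\pi t)/\pi$, so $a_1=1/4$. For $\nu=2$, it is $\{2t(1-t)\}^{3/2}$, so $1/a_2=(2^{4/3}-1)/(2^{1/3}-1)\in(5,6)$.

**Proof of (iv), the asymptotics.** Write the density as $C_\nu(1+x^2/\nu)^{-(\nu+1)/2}$, where $C_\nu\to(2\pi)^{-1/2}$. The substitution $x=-\sqrt\nu\,e^{2\theta/\nu}$ gives

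$$\sigma(x)=B_\nu\int_\theta^\infty\rho_\nu,\qquad\gamma(\sigma(x))=\frac{\nu+1}{2\sqrt\nu}\Big(1-\frac{2\kappa_\nu(\theta)}{\nu^2}\Big),$$

where

$$B_\nu=\frac{2^{(1-\nu)/2}C_\nu}{\sqrt\nu},\qquad\rho_\nu(\theta)=\frac{e^{-(1-1/\nu)\theta}}{\cosh(2\theta/\nu)^{(\nu+1)/2}},\qquad\kappa_\nu(\theta)=\frac{\nu^2}{2}\Big(1-\frac1{\cosh(2\theta/\nu)}\Big).$$

As $\nu\to\infty$, we have $\rho_\nu(\theta)\to e^{-\theta}$ and $\kappa_\nu(\theta)\to\theta^2$. For $\nu\ge2$, we also have $\rho_\nu(\theta)\le e^{-\theta/2}+e^{-\theta}$ and $0\le\kappa_\nu(\theta)\le\theta^2$. Dominated convergence therefore applies on every half-line $[\theta_0,\infty)$.

Fix $\lambda>0$. For large $\nu$, define $\theta_\nu(\lambda)$ by $\int_{\theta_\nu(\lambda)}^\infty\rho_\nu=\lambda$. Then $\theta_\nu(\lambda)\to-\log\lambda$. In $E(a)=2\int_0^a\gamma-\int_0^{2a}\gamma$, the constant part of $\gamma$ cancels. Hence $E(\lambda B_\nu)$ is a positive multiple of

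$$\int_{\theta_\nu(2\lambda)}^\infty\kappa_\nu\rho_\nu-2\int_{\theta_\nu(\lambda)}^\infty\kappa_\nu\rho_\nu.$$

Since $\int_\theta^\infty s^2e^{-s}ds=e^{-\theta}\{(\theta+1)^2+1\}$, this expression converges to $2\lambda\log2\cdot\{\log(2\lambda^2)-2\}$. The limit is negative for $\lambda<e/\sqrt2$ and positive for $\lambda>e/\sqrt2$. Thus $a_\nu/B_\nu\to e/\sqrt2$. The formula for $K_\nu$ follows from $B_\nu\sim2^{-\nu/2}/\sqrt{\pi\nu}$. □

## D Proof of Condition on Task Loss

*Proof of Theorem 4.* We begin with a step used in both necessity arguments. Suppose that the threshold property holds for the logistic link. Fix $k<K$, and let $\boldsymbol e_k$ denote the $k$-th vertex of $\Delta$.

We claim that no label $i\notin\{k,k+1\}$ is optimal at a point $\boldsymbol p$ of the open segment between $\boldsymbol e_k$ and $\boldsymbol e_{k+1}$. Otherwise, choose $\boldsymbol q\in\Delta^\circ$ at which only $i$ is optimal, and take $\boldsymbol b=\Pi^{-1}((1-\epsilon)\boldsymbol p+\epsilon\boldsymbol q)$. Then $h_{\mathrm{lb}}(0)=i$. For fixed $u$ and $\epsilon\downarrow0$,

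$$\boldsymbol P(u)\to\sigma(v-u)\boldsymbol e_k+\{1-\sigma(v-u)\}\boldsymbol e_{k+1},\qquad v:=\sigma^{-1}(p_k).$$

Taking $U$ large and then $\epsilon$ small gives $h_{\mathrm{lb}}(-U)=k$ and $h_{\mathrm{lb}}(U)=k+1$. This contradicts monotonicity.

The segment therefore contains a point $\boldsymbol p^*$ at which exactly $k$ and $k+1$ are optimal. For this pair, $d(k)<0<d(k+1)$. Prescribe any sufficiently small positive values $p_y$ for $y\notin\{k,k+1\}$, and solve $\sum_yp_y=1$ and $\sum_yd(y)p_y=0$ for $p_k$ and $p_{k+1}$. The solution is close to $\boldsymbol p^*$, so it lies in $T_{k,k+1}$.

**Proof of (i).** Sufficiency follows from Theorem 1. For necessity, fix $\boldsymbol p\in T_{k,k+1}$. Piecewise linear profiles can take arbitrary positive values at $Q_1,\dots,Q_{K-1}$. Hence (1) forces $\ell_{k,k+1}(m)\le0$ for every $m$. The identity $\ell_{j,k}=\sum_{i=j}^{k-1}\ell_{i,i+1}$ handles general $j<k$.

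**Proof of (ii).** For $\boldsymbol p\in T_{j,k}$, put $H_m:=\sum_{y\le m}d(y)p_y$ and $s_y:=\{g(Q_{y-1})-g(Q_y)\}/p_y$. Since $H_K=0$, summation by parts gives

$$D_{j,k}(\boldsymbol p)=-\sum_{m=1}^{K-1}(s_{m+1}-s_m)H_m.\tag{13}$$

For necessity, consider the pair $k,k+1$. Apply (13) with the concave profile $g(t)=\min\{t/Q_m,\ (1-t)/(1-Q_m)\}$. It shows that $H_m\le0$ for every $m$ and every $\boldsymbol p\in T_{k,k+1}$.

For $y<k$, make $p_y$ much larger than the other prescribed small masses. Then $H_{k-1}\le0$ forces $d(y)\le0$. For $y>k+1$, the inequality $\sum_{x>k+1}d(x)p_x=-H_{k+1}\ge0$ likewise forces $d(y)\ge0$. Together with properness, these inequalities are the stated V shape.

For sufficiency, concavity of $g$ makes $s_y$ non-decreasing. By (13), it is enough to show that $H_m\le0$ on $T_{j,k}$. If $m<j$, every term of $H_m$ is non-positive. If $m\ge k$, every term of $-H_m=\sum_{y>m}d(y)p_y$ is non-negative. If $j\le m<k$, then $r_j(\boldsymbol p)\le r_m(\boldsymbol p)$, while $\ell(j,y)\ge\ell(m,y)$ for $y>m$. Therefore

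$$\sum_{y\le m}\ell(j,y)p_y\le\sum_{y\le m}\ell(m,y)p_y\le\sum_{y\le m}\ell(k,y)p_y,$$

which again gives $H_m\le0$. Theorem 1 completes the proof. □
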